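# The Exact Lipschitz Constant of Deep Attention, with Application to Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz bounds for deep attention models are usually obtained by multiplying one constant per layer. They grow exponentially with depth unless the layers are damped. We compute the exact worst-case Lipschitz constant of depth-$M$ multi-head softmax attention networks, for every depth and all bounds on the norms of the inputs and weights. Perturbations are measured by their largest token norm, and the worst case is over all graphs, dimensions and node-wise maps.

The answer has a phase transition. For layers of unit gain, the constant is bounded in $M$ below a critical score scale, grows as $M^{1/4}$ at that scale, and grows exponentially above it, at an explicit rate. The critical scale is $1$ for linear scores and $1/2$ for dot-product scores.

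We also show that LipschitzNorm, which recomputes its normalizer at each layer, allows exponential gradient explosion at every positive scale. Propagating the normalizer from the input instead gives a global Lipschitz bound, independent of depth and graph, at every subcritical scale.

## 1. Introduction

Attention is the main aggregation mechanism of Transformers (Vaswani et al., 2017) and graph attention networks (Veličković et al., 2018). On a graph, each layer moves information across one edge, so long-range tasks call for many layers. Dasoulas, Scaman and Virmaux (2021) traced the poor training of such models to exploding gradients. They proposed LipschitzNorm, which rescales the scores into $[-\alpha,\alpha]$, and with $\alpha=1$ they trained networks of 30 layers.

Their guarantee, however, concerns one layer, and passes to a network through the product of the layer constants. Sharper one-layer estimates cannot make this product bounded: at every positive score scale, the worst-case constant of one undamped layer exceeds $1$. The question behind their work therefore remains. *Does control of the scores prevent gradient explosion at arbitrary depth, and how large may the scores be?*

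We answer this question exactly. The worst-case Lipschitz constant $L_M$ of $M$ layers obeys an explicit scalar recursion. For inputs in the unit ball and layers of unit gain, it behaves as follows as $M\to\infty$.

| Scores | Threshold | Below | At | Above |
|---|---|---|---|---|
| Linear, scale $\alpha$ | $\alpha=1$ | $L_M\uparrow(1-\alpha^2)^{-1/2}$ | $L_M\sim(M/2)^{1/4}$ | $L_M\asymp\left(\frac\alpha2+\frac1{2\alpha}\right)^M$ |
| Dot product, scale $\beta$ | $\beta=\frac12$ | $L_M\uparrow(1-2\beta)^{-1/2}$ | $L_M\sim(2M)^{1/4}$ | $L_M\asymp\left(\beta+\frac1{4\beta}\right)^M$ |

The value $\alpha=1$, which Dasoulas et al. adopted on empirical grounds, is thus the critical one. At this scale $L_{30}<2.3$, whereas the product of the optimal one-layer constants is $2^{15}$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the exact constant and its phase transition. Section 5 derives a normalization for unbounded inputs, and Section 6 treats gradients with respect to the attention parameters. All proofs are in the supplementary material.

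## 2. Related Work

**Lipschitz Bounds for One Layer:** Kim et al. (2021) showed that dot-product attention is not globally Lipschitz, because its Jacobian contains the variance of the tokens. Bounds on balls and local bounds were developed by Castin et al. (2024) and Yudin et al. (2025). In the norm used here, the bound of Emadi (2026) is $1+2\beta$ for a head of unit gain.

**Lipschitz Bounds in Depth:** Qi et al. (2023) and Large et al. (2024) control depth by damping the residual branches. The latter also multiply attention by $1/3$, to compensate for a one-layer bound of $3$ at $\beta=1$. We find that the true rate at this scale is $5/4$. Newhouse et al. (2025) report a certificate of $10^{264}$ for a competitive model and leave tighter global bounds to future work. The Transformers of Furuya et al. (2026) are 1-Lipschitz in the query, but their constant in the context depends on depth. Gu et al. (2026) classify architectures by growth exponents, again composing layer bounds. We know of no earlier exact value at general depth, or sharp threshold in the score scale.

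**Depth and Normalization:** Park and Kim (2024) limit gradient growth in graph networks by normalizing weight matrices. Soleymani et al. (2026) show that normalization layers can themselves cause exponential Lipschitz growth. Our Proposition 2 exhibits such an effect for score normalization. Rank collapse (Dong et al., 2021) and oversmoothing (Wu et al., 2023) describe convergence to identical features. Our bounds use no such convergence and no connectivity assumption.

**Origin of the Method:** We control a derivative by adding a multiple of the squared feature norm to its square. This is Bernstein's device for gradient estimates in elliptic equations (Gilbarg and Trudinger, 1983, Ch. 15). Finding a sharp constant through an optimal concave majorant is in the spirit of Burkholder (1984).

## 3. Notations and Definitions

### 3.1 Basic Notations

We write $|x|$ for the Euclidean norm and $\|A\|_*$ for the spectral norm. For $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, let $\|X\|=\max_i|x_i|$, and let $\|X\|_F$ be the Frobenius norm. A dot denotes the derivative along a path, and we call $\dot x$ the *velocity* of the feature $x$.

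### 3.2 Lipschitz Continuity

$\mathrm{Lip}(f)$ is the Lipschitz constant of $f$ on the ball $\{\|X\|\le1\}$, with the norm $\|\cdot\|$ on inputs and outputs. Up to scaling, this is the norm of Large et al. (2024) and Newhouse et al. (2025). $\mathrm{Lip}_F(f)$ is the constant on the same ball for the Frobenius norm.

### 3.3 Attention Models

**One Head:** A head has parameters $q\in\mathbb R^d$ and $A\in\mathbb R^{d\times d}$, and offsets $B_{ij}\in[-\infty,\infty)$ with at least one finite entry per row. It computes

$$
s_{ij}=B_{ij}+\langle q+Ax_i,x_j\rangle,\qquad p_{ij}=\frac{e^{s_{ij}}}{\sum_ke^{s_{ik}}},\qquad y_i=\sum_jp_{ij}x_j. \tag{1}
$$

The offsets encode a graph, a mask or a positional bias. Node $j$ is *visible* from $i$ if $B_{ij}$ is finite. *Linear scores* are the case $A=0$. *Dot-product scores* are the case $q=0$, where $A$ is the scaled product of the key and query matrices.

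**One Layer:** A layer has heads $1,\dots,H$, weights $\omega_k\ge0$ summing to one, and a 1-Lipschitz map $\phi$ with $\phi(0)=0$. Its output is

$$
x_i'=\phi\big(\sqrt{\omega_1}\,y_i^1,\dots,\sqrt{\omega_H}\,y_i^H\big). \tag{2}
$$

**Deep Networks:** Given scales $\alpha_\ell,\beta_\ell\ge0$, the class $\mathcal N_M$ contains all compositions of $M$ layers in which every head of layer $\ell$ has $|q|\le\alpha_\ell$ and $\|A\|_*\le\beta_\ell$. The number of nodes is arbitrary. Dimensions, offsets and numbers of heads are arbitrary and may vary between layers.

The map $\phi$ contains the value matrices, activations and feed-forward blocks. We call its Lipschitz constant the *gain* of the layer, and Corollary 1 removes the restriction to unit gain. For instance, the usual output $W_O(W_1y^1,\dots,W_Hy^H)$ has gain at most $\|W_O\|_*(\sum_k\|W_k\|_*^2)^{1/2}$, by taking $\omega_k\propto\|W_k\|_*^2$.

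A skip connection is a head in which each node sees only itself. Biases in $\phi$ can be removed by subtracting, at each layer, the feature $c$ produced by the zero input. This only replaces $q$ with $q+Ac$.

## 4. The Lipschitz Constant of Deep Attention

**Derivative of a Head:** Fix a node $i$, and let $\mathbb E$, $\mathrm{Cov}$ and $\mathrm{sd}$ refer to an index $j$ drawn from $(p_{ij})_j$. For vectors, $\mathrm{sd}(x)^2=\mathbb E|x-\mathbb Ex|^2$. Differentiating Eq. (1) gives

$$
\dot y_i=\mathbb E\dot x+\mathrm{Cov}(x,\dot s),\qquad \dot s_j=\langle q+Ax_i,\dot x_j\rangle+\langle A\dot x_i,x_j\rangle. \tag{3}
$$

A head can amplify a velocity only if the features it averages are spread out. Averaging such features shortens them, since $|y_i|^2=\mathbb E|x|^2-\mathrm{sd}(x)^2$. We therefore allow short features to have larger velocities than long ones.

For $L\ge1$ and $t\in[0,1]$, let

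$$
\Psi_L(t)=t+(1-t)L^2 .
$$

We call a pair $(x,h)$ *$L$-admissible* if $|x|\le1$ and $|h|^2\le\Psi_L(|x|^2)$.

**Lemma 1.** *Let $(x,h)$ be a random $L$-admissible pair, let $\gamma,\eta\ge0$, and let $\zeta$ be a real random variable with $\mathrm{sd}(\zeta)\le\gamma\,\mathrm{sd}(h)+\eta\,\mathrm{sd}(x)$. Then $(\mathbb Ex,\ \mathbb Eh+\mathrm{Cov}(x,\zeta))$ is $S$-admissible, where*

$$
S=S(L,\gamma,\eta)=\max_{\theta\in[0,1]}\Big\{\sqrt{(1+\gamma^2\theta)\Psi_L(\theta)}+\eta\theta\Big\}.
$$

*Moreover, $S=L$ whenever*

$$
\gamma^2+2\eta/L\le1-L^{-2}. \tag{4}
$$

**The Exact Constant:** Iterating Lemma 1 turns out to lose nothing. Write $\gamma_r=\alpha+\beta\sqrt r$ and define

$$
T_{\alpha,\beta}(L)=\max_{\theta,r\in[0,1]}\Big\{\sqrt{(1+\gamma_r^2\theta)\Psi_L(\theta)}+\beta\theta\sqrt{\Psi_L(r)}\Big\}. \tag{5}
$$

**Theorem 1.** *Let $L_0=1$ and $L_\ell=T_{\alpha_\ell,\beta_\ell}(L_{\ell-1})$. For every $M\ge1$,*

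$$
\sup_{f\in\mathcal N_M}\mathrm{Lip}(f)=L_M .
$$

*The supremum is unchanged if one restricts to dimension $4$, three heads and $2M+4$ nodes.*

Dividing the features of each layer by their a priori radius gives the optimal certificate for arbitrary norms.

**Corollary 1.** *Consider inputs with $\|X\|\le R$, and networks whose layer $\ell$ has gain at most $g_\ell>0$, $|q|\le a_\ell$ and $\|A\|_*\le b_\ell$. Put $R_\ell=Rg_1\cdots g_\ell$. The smallest Lipschitz bound valid for all these networks is $g_1\cdots g_ML_M$, computed with $\alpha_\ell=a_\ell R_{\ell-1}$ and $\beta_\ell=b_\ell R_{\ell-1}^2$.*

**The Phase Transition:** From now on, all layers have the same scales $(\alpha,\beta)$. One layer has constant $L_1=\sqrt{1+(\alpha+\beta)^2}+\beta$, which exceeds $1$ unless both scales vanish. The behavior in depth is governed by a different quantity,

$$
\kappa=\max_{r\in[0,1]}\big\{(\alpha+\beta\sqrt r)^2+2\beta\sqrt{1-r}\big\}.
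$$

It equals $\alpha^2$ for linear scores, and $2\beta$ for dot-product scores with $\beta\le1$.

**Theorem 2.** *Fix $\alpha,\beta\ge0$.*

1. *If $\kappa<1$, then $L_M\le(1-\sqrt\kappa)^{-1/2}$ for all $M$. For linear or dot-product scores, $L_M$ increases to $(1-\kappa)^{-1/2}$.*
2. *If $\kappa=1$, then $L_M=\Theta(M^{1/4})$. For linear scores $L_M\sim(M/2)^{1/4}$, and for dot-product scores $L_M\sim(2M)^{1/4}$.*
3. *If $\kappa>1$, then $L_M\sim C\Lambda^M$ for some $C\ge1$ and $\Lambda>1$. For linear scores $\Lambda=(\alpha+1/\alpha)/2$, and for dot-product scores $\Lambda=\beta+1/(4\beta)$.*

The first regime does not rely on attenuating the signal. It contains, for example, networks that transmit a translation of all inputs unchanged through any number of layers.

The extremal networks of Theorem 1 use nonlinear maps $\phi$, and masks that vary with the head and the layer. For linear scores, the threshold is the same without either feature.

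**Proposition 1.** *For every $\alpha>1$, there is a single-head layer with linear scores, three nodes, $d=1$ and $\phi(y)=-y$, whose $M$-th iterate $f$ satisfies*

$$
\mathrm{Lip}(f)\ge\Big(1+\frac{(\alpha-1)^2}{3\alpha-1}\Big)^M .
$$

*For dot-product scores, there is such a layer with $\phi(y)=y$ and $\mathrm{Lip}(f)\ge\beta^M$.*

**The Frobenius Norm:** The same three regimes occur in the norm used by Dasoulas et al. An extra factor $\sqrt n$ appears because all nodes may copy one node.

**Corollary 2.** *Every $f\in\mathcal N_M$ on $n$ nodes has $\mathrm{Lip}_F(f)\le\sqrt n\,L_M$. If $M\ge2$ and $n\ge4M+2$, the supremum of $\mathrm{Lip}_F(f)$ is at least $\sqrt{n/12}\,L_{M-1}$.*

For one head and smaller scores, a comparison with the random walk on the graph removes this factor.

**Theorem 3.** *Let $P$ be row-stochastic and $\tau\in[0,1]$. Let $f$ consist of $M$ layers $x_i'=\phi((1-\tau)x_i+\tau y_i)$, with $B_{ij}=\log P_{ij}$ and with $\phi,q,A$ as above, depending on the layer. Assume that $\alpha+\beta\le1/16$, and that $\tau\le1/2$ or $\beta=0$. With $\Pi=((1-\tau)I+\tau P)^M$, all $X,\tilde X$ in the unit ball satisfy*

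$$
|f(X)_i-f(\tilde X)_i|^2\le2\sum_j\Pi_{ij}|x_j-\tilde x_j|^2 .
$$

*In particular, if $P$ is the simple random walk on an undirected graph, then $\mathrm{Lip}_F(f)\le\sqrt{2\deg_{\max}/\deg_{\min}}$ at every depth.*

## 5. The Propagated Normalization

So far the inputs have a known radius. LipschitzNorm dispenses with this assumption by dividing the scores by the current feature norms. For linear scores on a graph with neighborhoods $N(i)$, it uses

$$
s_{ij}=\frac{\langle q,x_j\rangle}{\max_{k\in N(i)}|x_k|},\qquad |q|=\alpha. \tag{6}
$$

This division undoes the shortening on which Lemma 1 relies, and no stable regime survives.

**Proposition 2.** *Let $\alpha>0$. On the undirected path with $2M+1$ nodes, take $M$ layers with the scores of Eq. (6), $d=1$, $q=-\alpha$ and $\phi(y)=y$. Then*

$$
\mathrm{Lip}(f)\ge\Big(1+\frac{\alpha}{4\cosh^2(\alpha/2)}\Big)^M .
$$

**Definition:** We measure the norms once, at the input, and pass their maximum along the edges. Fix any $\varepsilon>0$ and set

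$$
R_i^0=\max\{\varepsilon,|x_i^0|\},\qquad R_i^\ell=\max\{R_j^{\ell-1}:\ j=i\text{ or }j\text{ is visible from }i\text{ in a head of layer }\ell\}.
$$

Layer $\ell$ then uses the scores

$$
s_{ij}=B_{ij}+\big\langle q+Ax_i/R_i^\ell,\ x_j/R_i^\ell\big\rangle . \tag{7}
$$

**Theorem 4.** *If $\kappa<1$, networks with the scores of Eq. (7) are Lipschitz for $\|\cdot\|$ on all of $\mathbb R^{d\times n}$, with a constant that depends only on $(\alpha,\beta)$. One may take $1/(1-\alpha)$ for linear scores and $\sqrt{5/(1-2\beta)}$ for dot-product scores. For linear scores with $\alpha=1$, the constant is at most $\sqrt{1+5M}$.*

The condition $\kappa<1$ is necessary for a depth-independent bound. Indeed, on $\{\|X\|\le\varepsilon\}$ these networks are exactly the rescaled members of $\mathcal N_M$.

**Complexity:** The normalization stores one scalar per node and makes one comparison per edge and layer. It computes no feature norms after the input.

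## 6. Gradient Explosion and Vanishing

The explosion observed by Dasoulas et al. concerns the gradients of the attention parameters. Below the threshold, these are bounded even when all layers are perturbed together.

**Theorem 5.** *Let $\kappa<1$. Suppose that $f,\tilde f\in\mathcal N_M$ differ only in their parameters $(q,A)$, with $|q-\tilde q|+\|A-\tilde A\|_*\le\xi$ in every head of every layer. Then, for $\|X\|\le1$,*

$$
\|f(X)-\tilde f(X)\|\le\frac{2\xi}{1-\kappa}.
$$

By duality, a loss $\mathcal L$ of the outputs satisfies, wherever the derivatives exist,

$$
\sum_{\ell=1}^M\sum_k\big|\nabla_{q_{\ell,k}}\mathcal L\big|\le\frac2{1-\kappa}\sum_i\big|\nabla_{f(X)_i}\mathcal L\big| .
$$

The same holds for the matrices $A$, with the nuclear norm on the left. This excludes explosion of these gradients at every point of training at which the norm constraints hold. It also shows the price of stability: the attention gradient of the average layer is $O(1/M)$.

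## 7. Conclusion

We determined the worst-case Lipschitz constant of softmax attention networks at every depth, and the exact score scale at which gradient explosion begins. A normalizer propagated from the input extends the stable regime to all inputs.

These are worst-case results, and a given trained network may be much smoother. Scores with a kink, such as the LeakyReLU scores of the original graph attention network, are not covered. For single-head dot-product attention on a fixed graph, we locate the threshold only within $[1/2,1]$. The constant $1/16$ in Theorem 3 is not optimized, and we have not tested the normalization experimentally.

# Supplementary Material

## A. Proofs

All upper bounds are proved along a line segment of inputs or parameters. Every feature and normalizer is a Lipschitz function of the position on the segment, so almost everywhere they are all differentiable. At such a point, $x'=\phi(z)$ satisfies

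$$
|x'|\le|z|,\qquad|\dot x'|\le|\dot z| . \tag{8}
$$

It suffices to bound the output velocities at these points and integrate. We also use that $\Psi_L(t)$ is affine and nonincreasing in $t$, and nondecreasing in $L$.

### A.1 Proof of Lemma 1

Put $y=\mathbb Ex$, $a=\mathrm{sd}(x)$, $m=|\mathbb Eh|$, $c=\mathrm{sd}(h)$ and $k=\mathbb Eh+\mathrm{Cov}(x,\zeta)$. Two applications of the Cauchy–Schwarz inequality give

$$
|k|\le m+a(\gamma c+\eta a)\le\sqrt{(1+\gamma^2a^2)(m^2+c^2)}+\eta a^2 .
$$

Let $t=1-|y|^2$. Since $|y|^2+a^2=\mathbb E|x|^2\le1$, we can write $a^2=\theta t$ with $\theta\in[0,1]$. By admissibility,

$$
m^2+c^2=\mathbb E|h|^2\le\Psi_L(|y|^2+a^2)=1+(L^2-1)(1-\theta)t .
$$

Hence $|k|\le\sqrt{Q(t)}+\eta\theta t$, where

$$
Q(t)=(1+\gamma^2\theta t)\big(1+(L^2-1)(1-\theta)t\big).
$$

For fixed $\theta$, the polynomial $Q$ has nonnegative coefficients and $Q(0)=1$. Therefore

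$$
N(t)=\frac{Q(t)-1}{t}+2\eta\theta\sqrt{Q(t)}+\eta^2\theta^2t
$$

is nondecreasing on $[0,1]$. Also $1+N(1)=(\sqrt{Q(1)}+\eta\theta)^2\le S^2$. It follows that

$$
|k|^2\le1+tN(t)\le1+t(S^2-1)=\Psi_S(|y|^2).
$$

For the last claim, let $w=1-L^{-2}$, so that $\Psi_L(\theta)=L^2(1-w\theta)$. By the arithmetic–geometric mean inequality, the expression maximized in $S$ is at most $L\big(1+\frac\theta2(\gamma^2-w+2\eta/L)\big)$. Under Eq. (4) this is at most $L$, and $\theta=0$ gives $L$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Take a segment in the unit ball with $\|\dot X\|\le1$. All input pairs $(x_i,\dot x_i)$ are $1$-admissible.

Suppose that the pairs entering a layer with scales $(\alpha,\beta)$ are $L$-admissible. Fix a node $i$ and let $r=|x_i|^2$. In every head, Eq. (3) gives

$$
\mathrm{sd}(\dot s)\le\gamma_r\,\mathrm{sd}(\dot x)+\beta\sqrt{\Psi_L(r)}\,\mathrm{sd}(x).
$$

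By Lemma 1, each pair $(y_i^k,\dot y_i^k)$ is $L'$-admissible with $L'=T_{\alpha,\beta}(L)$. The argument $z$ of $\phi$ in Eq. (2) then satisfies $|z|\le1$ and

$$
|\dot z|^2\le\sum_k\omega_k\Psi_{L'}(|y_i^k|^2)=\Psi_{L'}(|z|^2).
$$

By Eq. (8), the output pair is $L'$-admissible. After $M$ layers, all velocities therefore have norm at most $L_M$.

**Lower bound.** Fix $\lambda\in(0,1)$ and $\theta_\ell,r_\ell\in(0,1)$ for $1\le\ell\le M$. Let $K_0=1$, and let $K_\ell\ge1$ be the expression in braces in Eq. (5), evaluated at $(K_{\ell-1},\theta_\ell,r_\ell,\alpha_\ell,\beta_\ell)$. We construct a network with

$$
\mathrm{Lip}(f)\ge\lambda^{M(M-1)}K_M . \tag{9}
$$

This suffices, because $K_M$ is continuous in $(\theta_\ell,r_\ell)_\ell\in[0,1]^{2M}$ and equals $L_M$ at the successive maximizers.

*Step 1: configurations.* For a given layer $\ell$, drop the index and write $\Psi=\Psi_{K_{\ell-1}}$. With $e_1,\dots,e_4$ the standard basis of $\mathbb R^4$, set

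$$
m=\sqrt{\frac{\Psi(\theta)}{1+\gamma_r^2\theta}},\qquad c=\gamma_r\sqrt\theta\,m,\qquad u=\sqrt\theta\,e_1+\sqrt{1-\theta}\,e_3,\qquad v=\sqrt r\,e_2+\sqrt{1-r}\,e_4 .
$$

The configuration $\mathcal C_\ell$ has six types of nodes.

| Type | Feature | Velocity |
|---|---|---|
| Two keys | $\pm\sqrt\theta\,e_1$ | $me_1\pm ce_2$ |
| Queries | $\sqrt r\,e_2$ | $\sqrt{\Psi(r)}\,e_1$ |
| Three anchors | $u,\ -u,\ v$ | $e_1$ |

Every pair satisfies $|\dot x|^2=\Psi(|x|^2)$. The input is $\mathcal C_1$ with $2M-1$ queries, so all its velocities have norm $1$.

Let $\rho_\ell=\lambda^{\ell-1}$, $\sigma_1=1$ and $\sigma_{\ell+1}=\sigma_\ell\rho_\ell^2$. We arrange by induction that layer $\ell$ receives $\mathcal C_\ell$, with features multiplied by $\rho=\rho_\ell$ and velocities multiplied by $\sigma=\sigma_\ell$.

*Step 2: amplification.* All heads use $q=\alpha e_2$, $A=\beta I$ and offsets in $\{0,-\infty\}$. Suppose that a query sees exactly the two keys. Both scores vanish, so the head outputs $y=0$. By Eq. (3),

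$$
\dot y=\sigma\Big(m+\rho(\alpha+\beta\rho\sqrt r)\sqrt\theta\,c+\rho^2\beta\theta\sqrt{\Psi(r)}\Big)e_1 .
$$

Since $m+\gamma_r\sqrt\theta\,c=\sqrt{(1+\gamma_r^2\theta)\Psi(\theta)}$, we obtain

$$
|\dot y|\ge\sigma_{\ell+1}K_\ell . \tag{10}
$$

*Step 3: rebuilding the features.* Let $\ell<M$, $\theta'=\theta_{\ell+1}$ and $r'=r_{\ell+1}$. Take three heads with weights $\min(\theta',r')$, $|\theta'-r'|$ and $1-\max(\theta',r')$. Some set $I$ of heads has total weight $\theta'$, and some set $J$ has total weight $r'$. Choose the masks as follows.

- Two queries become the new keys. In the heads of $I$, one sees only the anchor $u$ and the other only the anchor $-u$. In the other heads, they see the two old keys.
- Each remaining query sees only the anchor $v$ in the heads of $J$, and the two old keys in the other heads.
- Each anchor sees only itself. The old keys see only the anchor $u$, and become duplicates of it.

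Write $[u]_I\in\mathbb R^{12}$ for the vector whose $k$-th block is $\sqrt{\omega_k}\,u$ if $k\in I$, and zero otherwise. The argument $z$ of $\phi$ takes six distinct nonzero values:

$$
\pm\rho[u]_I,\qquad\rho[v]_J,\qquad\pm\rho\big([u]_I+[u]_{I^c}\big),\qquad\rho\big([v]_J+[v]_{J^c}\big).
$$

Because $u$ and $v$ are orthonormal, the vectors $[u]_I,[v]_J,[u]_{I^c},[v]_{J^c}$ are orthogonal. Their squared norms are $\theta',r',1-\theta',1-r'$. Let $W$ be the linear map that sends their unit directions to $e_1,\dots,e_4$ and vanishes on their orthogonal complement. Then $\|W\|_*=1$, and $\lambda W$ sends the six values to $\rho_{\ell+1}$ times the features of $\mathcal C_{\ell+1}$.

*Step 4: rebuilding the velocities.* Nodes with the same $z$ have the same $\dot z$. Let $t\in\{\theta',r',1\}$ be the total weight of the heads in which a node sees an anchor. By Eq. (10),

$$
|\dot z|^2\ge t\sigma^2+(1-t)\sigma_{\ell+1}^2K_\ell^2\ge\sigma_{\ell+1}^2\Psi_{K_\ell}(t).
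$$

The right side is the squared norm of the velocity required at the next layer. So for each value $z_a$, $1\le a\le6$, some linear map $O_a$ with $\|O_a\|_*\le1$ sends $\dot z$ to the required velocity. Add $z_0=0$ and $O_0=0$, and define

$$
\phi(z)=\lambda Wz_a+O_a(z-z_a)\qquad\text{for }|z-z_a|\le\delta .
$$

For small $\delta>0$, every distance $D$ between two centers satisfies $\lambda D+2\delta\le D-2\delta$. Hence $\phi$ is 1-Lipschitz on the union of these balls.

Kirszbraun's theorem (1934) states that a 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space. Such an extension of $\phi$ completes the induction.

*Step 5: conclusion.* One query remains at layer $M$. Let every node see the two keys in all heads, and let $\phi$ return the weighted average of the heads. By Eq. (10), the output velocity of this query has norm at least $\sigma_{M+1}K_M=\lambda^{M(M-1)}K_M$.

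The network is continuously differentiable near the chosen input, and this input is a limit of interior points of the unit ball. Eq. (9) follows. ∎

### A.3 Proof of Theorem 2

Let $w=1-L^{-2}$, $U=1+\gamma_r^2\theta$ and $V=1-w\theta$. Then $T(L)=L\,G(w)$, where $G(w)$ is the maximum over $\theta,r\in[0,1]$ of

$$
\sqrt{UV}+\beta\theta\sqrt{1-wr}=1+\frac\theta2\Big(\gamma_r^2+2\beta\sqrt{1-wr}-w\Big)-\frac12\big(\sqrt U-\sqrt V\big)^2. \tag{11}
$$

The function $G$ is continuous, nonincreasing and at least $1$ on $[0,1]$. Let $\kappa(w)=\max_r\{\gamma_r^2+2\beta\sqrt{1-wr}\}$. The last term of Eq. (11) is nonpositive and $O(\theta^2)$, so

$$
G(w)=1\iff\kappa(w)\le w . \tag{12}
$$

Since $w\gamma_r^2\le\gamma_{wr}^2$, we also have $\kappa\le\kappa(w)\le\kappa/w$ for $w>0$. Finally, $T$ is continuous and nondecreasing, with $T(L)\ge L$. Thus $L_M$ increases to the least fixed point of $T$, or to infinity if there is none.

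**Case $\kappa<1$.** The value $w=\sqrt\kappa$ satisfies $\kappa(w)\le w$, which gives the general bound. For linear scores, $\kappa(w)=\alpha^2$. For dot-product scores, $\kappa(w)\ge2\beta$, with equality when $w\ge\beta$, because $\sqrt{1-wr}\le1-wr/2$. In both cases the least solution of $\kappa(w)\le w$ is $w=\kappa$.

**Closed forms.** Suppose that $\kappa\ge1$ and $w$ is close to $1$. For linear scores, the quadratic $UV$ is maximal at $\theta=(\alpha^2-w)/(2\alpha^2w)\in[0,1]$. Hence

$$
G(w)=\frac{\alpha^2+w}{2\alpha\sqrt w}. \tag{13}
$$

For dot-product scores, put $m=\sqrt{V/U}$ and $c=\beta\sqrt{r\theta}\,m$, so that $c^2+w\theta=1-m^2$. By the Cauchy–Schwarz inequality, the left side of Eq. (11) is

$$
m+\frac\beta w\sqrt{w\theta}\Big(\sqrt{wr}\,c+\sqrt{1-wr}\sqrt{w\theta}\Big)\le m+\frac\beta w(1-m^2)\le\frac\beta w+\frac w{4\beta}.
$$

Equality holds at $r=0$ and $\theta=(1-w^2/(4\beta^2))/w\in[0,1]$. Hence

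$$
G(w)=\frac\beta w+\frac w{4\beta}. \tag{14}
$$

**Case $\kappa=1$.** By Eq. (12) there is no fixed point, so $L_M\to\infty$. Let $\epsilon=1-w=L^{-2}\le1/2$. Since $\gamma_r\le1$,

$$
\epsilon\le\kappa(w)-w\le3\epsilon,\qquad\theta/5\le\sqrt U-\sqrt V\le2\theta .
$$

Maximizing Eq. (11) gives $\epsilon^2/32\le G(w)-1\le29\epsilon^2$. As $\epsilon^2=L^{-4}$, the increments $L_{M+1}^4-L_M^4$ eventually lie between two positive constants. Thus $L_M=\Theta(M^{1/4})$.

At $\alpha=1$, Eq. (13) reads $G^2=1+\epsilon^2/(4w)$, and the increments tend to $1/2$. At $\beta=1/2$, Eq. (14) reads $G=1+\epsilon^2/(2w)$, and they tend to $2$.

**Case $\kappa>1$.** By Eq. (12), $\Lambda=G(1)>1$. Subadditivity of the square root gives $\Lambda\le G(w)\le\Lambda+C'/L$, where $C'$ depends only on $(\alpha,\beta)$. Therefore $L_M\ge\Lambda^M$, and

$$
1\le\frac{L_{M+1}}{\Lambda L_M}\le1+C'\Lambda^{-M}.
$$

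The product of these ratios converges. Eqs. (13) and (14) at $w=1$ give the two values of $\Lambda$. ∎

### A.4 Proof of Proposition 1

Let $q=-\alpha$, $t=(\alpha-1)/(2\alpha)$ and $(x_0,x_1,x_2)=(-t,1,-1)$. Nodes $1$ and $2$ see only each other. Node $0$ sees itself and node $1$, with offsets chosen so that, at this input, $p_{00}=(1-t)/(1+t)$.

Then $y_0=t$, so the input is a fixed point of the layer. A velocity supported on node $0$ stays there. By Eq. (3), each layer multiplies its absolute value by

$$
p_{00}(1+2\alpha t)=\frac{\alpha(\alpha+1)}{3\alpha-1}=1+\frac{(\alpha-1)^2}{3\alpha-1}.
$$

For dot-product scores, take $A=\beta$ and $(x_0,x_1,x_2)=(0,1,-1)$. Nodes $1$ and $2$ see only themselves, and node $0$ sees those two with zero offsets. The layer acts by $x_0\mapsto\tanh(\beta x_0)$, whose derivative at the fixed point $0$ is $\beta$. ∎

### A.5 Proof of Corollary 2

The upper bound follows from $\|X\|\le\|X\|_F\le\sqrt n\,\|X\|$.

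For the lower bound, start with one node of each of the six types of Section A.2. Give all other nodes feature and velocity zero, so that $\|\dot X\|_F=\sqrt6$. In the first layer, the six nodes see themselves and all others copy the query.

Now apply the construction of depth $M-1$. Its last layer has $n-2M-1\ge n/2$ queries. The lower bound on the norm of their common output velocity can be made arbitrarily close to $L_{M-1}$. ∎

### A.6 Proof of Theorem 3

Let $\psi(x)=2-|x|^2\in[1,2]$ and $\mathcal E_j=|\dot x_j|^2/\psi(x_j)$. We show that each layer satisfies

$$
\mathcal E_i'\le(1-\tau)\mathcal E_i+\tau(P\mathcal E)_i . \tag{15}
$$

Fix $i$. Put $\delta=1/16$, $b=q+Ax_i$, $y=y_i$, $\Delta_j=x_j-y$ and $a^2=\mathbb E|\Delta|^2\le1$. Then $|b|\le\delta$ and $|\Delta_j|\le2$. The weights are $p_{ij}=ZP_{ij}e^{\langle b,\Delta_j\rangle}$, where

$$
Z=\mathbb Ee^{-\langle b,\Delta\rangle}\le1+\delta^2a^2 .
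$$

Here and below we use $e^t\le1+t+t^2$ for $|t|\le1$.

By Eq. (3), $|\dot y|\le|k|+\beta a^2|\dot x_i|$, where $k=\mathbb E[\dot x+\langle b,\dot x\rangle\Delta]$. For a unit vector $u$, the Cauchy–Schwarz inequality gives

$$
\langle u,k\rangle^2\le(P\mathcal E)_i\;Z\;\mathbb E\Big[\psi(x)\,e^{\langle b,\Delta\rangle}\,\big|u+\langle u,\Delta\rangle b\big|^2\Big].
$$

Let $l(\Delta)=\langle b,\Delta\rangle+2\langle u,b\rangle\langle u,\Delta\rangle$, so that $\mathbb El=0$ and $|l(\Delta)|\le3\delta|\Delta|$. Then

$$
e^{\langle b,\Delta\rangle}\big|u+\langle u,\Delta\rangle b\big|^2\le e^{l(\Delta)+\delta^2|\Delta|^2}\le1+l(\Delta)+17\delta^2|\Delta|^2 .
$$

We have $\mathbb E\psi(x)=\psi(y)-a^2$. Since $|\psi(x)-\psi(y)|\le2|\Delta|$, we also have $\mathbb E[\psi(x)l(\Delta)]\le6\delta a^2$. Combining these estimates,

$$
|k|^2\le(P\mathcal E)_i\big(\psi(y)-(1-6\delta-36\delta^2)a^2\big)\le(P\mathcal E)_i\big(\psi(y)-a^2/3\big).
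$$

Now let $z=(1-\tau)x_i+\tau y$ and $\nu=\tau\beta a^2/(1-\tau)\le\delta$, with $\nu=0$ if $\beta=0$. Then $|\dot z|\le(1-\tau)(1+\nu)|\dot x_i|+\tau|k|$. By the Cauchy–Schwarz inequality again,

$$
|\dot z|^2\le\Big[(1-\tau)(1+\nu)^2\psi(x_i)+\tau\big(\psi(y)-a^2/3\big)\Big]\Big[(1-\tau)\mathcal E_i+\tau(P\mathcal E)_i\Big].
$$

Moreover, $(1-\tau)(2\nu+\nu^2)\psi(x_i)\le2(2+\delta)\delta\tau a^2\le\tau a^2/3$. The first bracket is thus at most $(1-\tau)\psi(x_i)+\tau\psi(y)$, which is at most $\psi(z)$ by concavity. With Eq. (8), this proves Eq. (15).

Iterating Eq. (15), using $1\le\psi\le2$ and integrating along the segment gives the first claim. For the second, multiply by $\deg(i)$ and sum over $i$, using $\sum_i\deg(i)\Pi_{ij}=\deg(j)$. ∎

### A.7 Proof of Proposition 2

Number the nodes $0,\dots,2M$. Take $x_i=\lambda^i$ with $\lambda\in(0,1)$, and $\dot x_i=1$. Put $\delta=1-\lambda^2$.

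Suppose that the two neighbors of a node have features $u>0$ and $\lambda^2u$, and a common velocity $h$. Their scores are $-\alpha$ and $-\alpha\lambda^2$, so the output is $u$ times a positive constant. Since $\dot s_j=-\alpha h/u+\alpha hx_j/u^2$,

$$
\dot y=h\Big(1+\frac{\alpha\,\mathrm{sd}(x)^2}{u^2}\Big)=\nu h,\qquad\nu=1+\frac{\alpha\delta^2}{4\cosh^2(\alpha\delta/2)} .
$$

By induction, after $\ell$ layers the nodes $\ell\le i\le2M-\ell$ have features $\mu^\ell\lambda^i$, for a constant $\mu>0$, and velocity $\nu^\ell$. The output at node $M$ is smooth near this input, so $\mathrm{Lip}(f)\ge\nu^M$. Let $\lambda\to0$. ∎

### A.8 Proof of Theorem 4

Take any segment with $\|\dot X\|\le1$. Every normalizer then satisfies $|\dot R_i^\ell|\le1$. We track the admissibility of the pairs $(x_i^\ell/R_i^\ell,\ \dot x_i^\ell)$, which are $1$-admissible at the input.

Suppose that they are $L$-admissible after layer $\ell-1$. Fix $i$, and put $R=R_i^\ell$, $\bar x_j=x_j/R$ and $r=|\bar x_i|^2$. If $j=i$ or $j$ is visible from $i$, then $R\ge R_j^{\ell-1}$, so $(\bar x_j,\dot x_j)$ is $L$-admissible.

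Differentiating Eq. (7) gives $\dot y=\mathbb E\dot x+\mathrm{Cov}(\bar x,R\dot s)$, where

$$
R\dot s_j=\langle q+A\bar x_i,\dot x_j\rangle+\big\langle A\dot x_i-\dot R(q+2A\bar x_i),\ \bar x_j\big\rangle .
$$

Lemma 1 therefore applies with $\gamma=\gamma_r$ and $\eta=\beta\sqrt{\Psi_L(r)}+\alpha+2\beta\sqrt r$. The heads and the map $\phi$ are combined as in Section A.2. With $w=1-L^{-2}$, Eq. (4) shows that $L$-admissibility is preserved if, for all $r\in[0,1]$,

$$
\gamma_r^2+2\beta\sqrt{1-wr}+\frac{2\alpha+4\beta\sqrt r}{L}\le w . \tag{16}
$$

Any such $L$ is a global Lipschitz bound at all depths.

- As $L\to\infty$, the maximum of the left side tends to $\kappa$ and the right side tends to $1$. So a solution exists when $\kappa<1$.
- For linear scores, Eq. (16) reads $(\alpha+1/L)^2\le1$, which holds for $L=1/(1-\alpha)$.
- For dot-product scores, take $L^2=5/(1-2\beta)$, so that $w=2\beta+4/L^2$. The left side is at most $2\beta-\beta^2r+4\beta\sqrt r/L\le2\beta+4/L^2$.

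Finally, let $\alpha=1$ and $\beta=0$, so that $\gamma=\eta=1$. We have $(1+\theta)\Psi_L(\theta)\le2+(1-\theta^2)L^2$. The Cauchy–Schwarz inequality then gives

$$
S(L,1,1)^2\le(L^2+2)(1+L^{-2})\le L^2+5 .
$$

After $M$ layers, the pairs are $\sqrt{1+5M}$-admissible. ∎

### A.9 Proof of Theorem 5

Fix $0<c<(1-\kappa)/2$. With $\kappa(w)$ as in Section A.3, choose $L$ so large that $w=1-L^{-2}$ satisfies $\kappa(w)+2c\le w$.

Move the parameters linearly from $f$ to $\tilde f$ over a time $\xi/(cL)$, keeping the input fixed. The norm constraints hold along this path, and $|\dot q|+\|\dot A\|_*\le cL$ in every head. The input velocities vanish, so the input pairs are $L$-admissible.

In Eq. (3), $\dot s_j$ acquires the term $\langle\dot q+\dot Ax_i,x_j\rangle$. Lemma 1 applies with $\gamma=\gamma_r$ and $\eta=\beta\sqrt{\Psi_L(r)}+cL$, and Eq. (4) holds by the choice of $L$. All pairs thus remain $L$-admissible, and every output moves at speed at most $L$.

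Hence $\|f(X)-\tilde f(X)\|\le\xi/c$. Letting $c$ increase to $(1-\kappa)/2$ completes the proof. ∎
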